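# Aligning Anonymous Labels and Clustering Devices in Polynomial Time from Logarithmically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each device in a federation draws its examples from one of $C$ unknown distributions. Even if the distributions were known, a device could need $\Omega(\epsilon^{-2}\log C)$ examples to identify its own to accuracy $\epsilon$. We show that $O(\epsilon^{-2}\log(C/\epsilon))$ examples per device suffice when they are unknown, with an algorithm that is polynomial in $C$, $1/\epsilon$ and the dimension. The algorithm needs no initialization, parametric model, rank condition or bound on density ratios. It aligns privately permuted labels, solves clustered personalization for convex losses, and learns mixtures of arbitrary discrete distributions. As a by-product, it clusters spherical Gaussian mixtures with polynomially bounded means at the optimal separation $O(\sqrt{\log C})$.

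## 1. Introduction

We determine how many examples a device needs before an efficient server can find the devices that resemble it.

In the experiments of Acar et al. (2021), every device holds a few of $C$ classes. In their Anonymous Label Induced Diversity (ALID) setting, each device also renames its classes by a private permutation. They observe that prototype adaptation works well, and they prove that their method PFLDyn reaches a stationary point of the nonconvex personalized objective. A stationary point need not tell the classes apart, so their theory leaves open when the shared classes can be recovered. The same question arises in clustered federated learning, where the hidden object is the type of a device.

**Contributions.** Theorem 1 is a general result on mixtures observed through small batches. For balanced weights and constant confidence, it has the following consequences, all in polynomial time.

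- **Anonymous labels.** If every two classes differ by $\Delta$ on some normalized linear test, then $O(\Delta^{-2}\log(C/\Delta))$ examples per label suffice to undo the permutations (Theorem 2).
- **Convex personalization.** With $O(\epsilon^{-2}\log(C/\epsilon))$ examples, a device obtains an $\epsilon$-optimal model for its type. Types need not be separated, and their input distributions may be unrelated (Theorem 3).
- **Discrete mixtures.** The same batch size suffices to learn $C$ arbitrary distributions on a finite alphabet in total variation (Theorem 4).
- **Gaussian mixtures.** Single samples can be clustered at separation $O(\sqrt{\log C})$ when the means have norm $\mathrm{poly}(C)$ (Theorem 5).

The batch sizes do not depend on the dimension. They are optimal up to a constant whenever $1/\epsilon$ and $1/\Delta$ are at most polynomial in $C$ (Proposition 1).

**Related work.** The guarantees of Ghosh et al. (2020) for clustered federated learning need separation and a warm start. Deng & Qiao (2024) show that the natural empirical objective is NP-hard.

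For mixed linear regression, Kong et al. (2020a) and Jain et al. (2023) use batches of size $\tilde O(\sqrt C)$. Under certifiable moment bounds, sum-of-squares methods reach $C^{\kappa}$ for fixed $\kappa>0$ in polynomial time, but logarithmic batches cost quasi-polynomial time (Kong et al., 2020b; Diakonikolas et al., 2025). For arbitrary discrete mixtures, Rabani et al. (2014) and Li et al. (2015) use batches of size $2C-1$ and a number of batches exponential in $C$.

For spherical Gaussians, the statistical threshold is separation $\Theta(\sqrt{\log C})$ (Regev & Vijayaraghavan, 2017). The best polynomial time results we know need separation $(\log C)^{1/2+\kappa}$ (Liu & Li, 2022), or need all distances between means to be comparable (Diakonikolas & Kane, 2024).

The last two papers are the closest in technique. They represent tensor powers of the means by repeated projection onto $C$ dimensions, and we borrow this idea. However, the variance of a tensor power can grow exponentially with its order. We instead whiten at every step and track a potential that measures how well one component can be recognized. A concave program then converts this implicit information into explicit tests.

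## 2. Problem Details

**Federated datasets.** There are unknown distributions $P_1,\dots,P_C$ on a space $Z$, with unknown weights $p_c$. A *batch* is generated by drawing a hidden index $c$ with probability $p_c$ and then $r$ independent examples from $P_c$. Batches are independent. Given a threshold $p$, component $c$ is *heavy* if $p_c\ge p$. The choice $p=\epsilon/C$ covers all but an $\epsilon$ fraction of the batches. We write $Pf$ for the mean of $f$ under $P$.

In ALID, $P_c$ is the input distribution of class $c$. A device forms a batch by choosing one of its labels uniformly and taking the examples that carry it. The cyclic class lists of Acar et al. (2021) give $p_c=1/C$. In clustered learning, an example is an input with its label, and $c$ is the type of the device.

**Tests.** A feature map is a function $\phi:Z\to\mathbb R^n$ with $\|\phi\|\le1$. For a given $B\ge1$, a test $b=\langle w,\phi\rangle$ is *admissible* if

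$$\|w\|\le B\qquad\text{and}\qquad P_c\,b^2\le1\quad\text{for all }c.$$

The algorithm is not told which tests are admissible. Neither $n$ nor $B$ affects the batch size.

**Trainers.** A *trainer* draws independent examples from a distribution $\nu$ and returns a feature map, possibly together with a model. A fixed feature map is a special case. Let $\tau$ bound the time to run the trainer and to evaluate its output.

**Prototypes.** A *detector* is a function $t:Z\to[-1,1]$. Define the grid

$$\mathcal Y=\{0\}\cup\{\pm2^{-i}:0\le i\le\lceil\log_2(8/\epsilon)\rceil\}.$$

We round $t(z)$ at random to a neighboring grid point so that its mean is preserved. Let $P^t$ be the law of the result when $z\sim P$.

For a finite set $\mathcal T$ of detectors, the *prototype* of $P$ is $(P^t)_{t\in\mathcal T}$. The prototype of a block of examples consists of the empirical laws of their independently rounded values. We compare prototypes by the pseudometric

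$$\operatorname{dist}(P,Q)=\max_{t\in\mathcal T}H(P^t,Q^t),\qquad H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2,$$

which is zero when $\mathcal T$ is empty.

**Theorem 1.** *Let $\epsilon,\delta,p\in(0,1/2]$ and $s=\epsilon/200$. Algorithm 1 uses batches of size*

$$r=O\Big(\frac1{\epsilon^2}\log\frac{C}{p\epsilon\delta}\Big).$$

*Its running time and number of batches are $\mathrm{poly}(C,n,B,\tau,1/p,1/\epsilon,\log(1/\delta))$. It returns a set $\mathcal T$ of detectors and at most $K=C^2\lceil p^{-1}\ln(4C^3/\delta)\rceil$ records $(\nu,\phi)$. In each record, $\nu$ is a mixture of the components and $\phi$ is the output of the trainer on fresh examples from $\nu$.*

*With probability at least $1-\delta$, every heavy $c$ has a record such that*

$$|P_{c'}b-\nu b|\le\epsilon\tag{1}$$

*for every admissible test $b$ of its feature map and every heavy $c'$ with $\operatorname{dist}(P_c,P_{c'})\le5s$. In particular, Inq. 1 holds for $c'=c$.*

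## 3. Method Details

**Algorithm 1 (Cluster).** Start with $\mathcal T=\emptyset$ and repeat the following for $C^2$ rounds.

1. Draw $k$ batches. The prototypes of their first $r_0$ examples are the *anchors*.
2. For each anchor, define a filter. It accepts a fresh batch if the prototype of its first $r_0$ examples is within $7s$ of the anchor, and it outputs the remaining $2J$ examples.
3. The outputs of a filter are batches from the same components with new weights $\omega_c$. Let $\nu=\sum_c\omega_cP_c$. For each filter, run the trainer on $\nu$, record $(\nu,\phi)$, and run Algorithm 2.
4. Add all returned detectors to $\mathcal T$.

**Algorithm 2 (Split).** Here $E$ denotes expectation under the filtered mixture. Every step uses fresh batches.

*Lifting.* Let $u_0$ be a constant unit vector in $\mathbb R^C$. For $j=1,\dots,J$, construct $u_j:Z^j\to\mathbb R^C$ as follows.

1. Set $\psi(z_1,\dots,z_j)=u_{j-1}(z_1,\dots,z_{j-1})\otimes(1,\phi(z_j))/\sqrt2$.
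2. Let $X,X'$ be disjoint blocks of length $j$ in one batch. Compute symmetrized empirical estimates $\hat\Sigma,\hat\Gamma$ of
$$\Sigma=E[\psi(X)\psi(X)^\top],\qquad\Gamma=E[\psi(X)\psi(X')^\top].$$
3. Let $W=(\hat\Sigma+\lambda I)^{-1/2}$. Let the columns of $U$ be orthonormal eigenvectors for the $C$ largest eigenvalues of $W\hat\Gamma W$.
4. Set $v=U^\top W\psi$ and $u_j=\rho^{-1}v\,\mathbf 1[\|v\|\le\rho]$.

*Extraction.* For each $j=0,\dots,J-1$, let $X$ be the first $j$ examples of a batch and let $z$ be the next one. Let $\bar z\sim\nu$ be independent of that batch. For a matrix $M\succeq0$ with $\operatorname{tr}M\le1$ and a tensor $T$ with Euclidean norm at most $B$, define

$$G(X)=u_j(X)^\top Mu_j(X),\qquad D(X,z)=\langle T,u_j(X)\otimes u_j(X)\otimes\phi(z)\rangle .$$

With $\Psi(D,G)=\min_{|y|\le1}\{2(1-y)D+y^2G\}$, maximize

$$\mathcal L(M,T)=E\big[\Psi(D(X,z),G(X))+\Psi(-D(X,\bar z),G(X))-\theta G(X)\big]\tag{2}$$

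to additive accuracy $\zeta$. Then draw $N$ fresh blocks $X$ and return the detectors

$$t_X(z)=\operatorname{clip}_{[-1,1]}\big(D(X,z)/G(X)\big),$$

with $t_X=0$ when $G(X)=0$. Thus every detector is a clipped linear function of the features.

**Hyperparameters.** We set

$$q=\frac p2,\quad \xi=\frac{\epsilon^2}{128},\quad J=\Big\lceil\frac2\xi\ln\frac2q\Big\rceil,\quad \rho=\frac{6\sqrt C}{q^{3/2}\xi},\quad R=\frac\rho{\sqrt q},$$

$$A=5RB,\quad\lambda=\frac\xi{6A^2},\quad\theta=\frac{\epsilon^2}{16},\quad\zeta=\frac\theta{8R^2},\quad k=\frac K{C^2},\quad\delta'=\frac\delta{4K},$$

$$N=\Big\lceil\frac4\zeta\ln\frac3{\delta'}\Big\rceil,\quad\beta=\min\Big\{\delta',\frac{q\zeta}4\Big\},\quad r_0=\Big\lceil\frac2{s^2}\ln\frac{2^{|\mathcal Y|}KJN}\beta\Big\rceil .$$

Since $2^{|\mathcal Y|}=O(\epsilon^{-2})$, the batch size $r=r_0+2J$ satisfies the bound in Theorem 1.

**Implementation.** We count arithmetic operations and charge polynomial time for an eigendecomposition. Three points give the cost claimed in Theorem 1.

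- We always have $\|u_j\|\le1$ and $\|\psi\|\le1$, and $\psi$ has dimension $C(n+1)$. By Hoeffding's inequality, polynomially many batches ensure
$$\|\hat\Sigma-\Sigma\|_{op}\le\lambda q\xi/6,\qquad\|\hat\Gamma-\Gamma\|_{op}\le\lambda q\xi/6\tag{3}$$
at all levels, with probability at least $1-\delta'/3$.
- The function $\Psi$ is a minimum of linear functions with bounded coefficients. Hence Eq. 2 is concave and has stochastic supergradients of norm $O(1)$. Averaged projected stochastic ascent reaches accuracy $\zeta$ with probability at least $1-\delta'/3$ in $O(B^2\zeta^{-2}\log(1/\delta'))$ steps (Nemirovski et al., 2009).
- If a filter must supply $m$ batches, we allow $\lceil q^{-1}\ln(m/\delta')\rceil$ attempts for each and otherwise abandon its anchor. A filter with acceptance probability at least $q$ is abandoned with probability at most $\delta'$. The accepted batches are independent of the waiting times.

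## 4. Ablative Analysis

**Analysis of the batch size.** The number of examples per device cannot be reduced, even with unlimited computation.

**Proposition 1.** *For $C\ge16$ and $\Delta\in(0,1/2]$, there is a uniform mixture on a finite set in which every two components differ by at least $\Delta$ on a test bounded by $1$, with the following property. Any rule that identifies the component of a batch with probability at least $1/2$ needs $r\ge\ln C/(16\Delta^2)$, even if it knows the mixture. The same bound holds for reaching excess loss below $\Delta/4$ in the setting of Theorem 3, or total variation below $\Delta/4$ in that of Theorem 4.*

**Scope.** The number of devices is a large polynomial that we have not optimized. The regression methods of Kong et al. (2020a) and Jain et al. (2023) use far fewer examples in total. We also need every batch to come from one of finitely many components, so adversarial devices are not covered.

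## 5. Proof

Besides the repeated projection of Liu & Li (2022), the proof uses several known ideas. A lifting step is a canonical correlation analysis, as in spectral learning of hidden Markov models (Hsu et al., 2012). Reweighting a measure by a square goes back at least to Lasserre (2011). Eq. 2 is a weighted variational formula for a divergence (Nguyen et al., 2010), and Pensia et al. (2024) use geometric quantization to preserve Hellinger distance. Filtering against a sampled batch appears in Jain et al. (2023).

We fix notation, prove the lower bound, prove Theorem 1, and then derive its consequences.

### 5.1. Assumptions & Notations

The only standing assumption is the sampling model of Section 2. Within a call of Algorithm 2, for a function $g$ of $j$ examples, $P_cg$ denotes its mean under $P_c^{\otimes j}$. Thus $Eg=\sum_c\omega_cP_cg$. We use two control quantities,

$$\Phi_c(g)=2P_cg-Eg^2,\qquad\sigma_t(P,Q)=2(Pt-Qt)-Pt^2-Qt^2 .$$

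The potential $\Phi_c(g)$ is large when $g$ is large on component $c$ and small elsewhere. Since $Eg^2\ge\omega_c(P_cg)^2$, we have

$$\Phi_c(g)\le1/\omega_c .\tag{4}$$

The score $\sigma_t$ measures how well a detector separates two distributions. It is at most $2$, because $2x-x^2\le1$.

### 5.2. Proof of Proposition 1

For large $n$, a random choice gives $v_1,\dots,v_C\in\{\pm1\}^n$ with pairwise Hamming distance at least $n/4$. On $[n]\times\{\pm1\}$, let

$$P_c(i,y)=\frac{1+2\Delta\,y\,v_c(i)}{2n}.$$

The test $b(i,y)=yv_c(i)$ has $P_cb-P_{c'}b\ge\Delta$ for all $c'\ne c$.

The KL divergence of $P_c$ from the uniform law is at most the $\chi^2$ divergence, which is $4\Delta^2$. A batch therefore carries at most $4\Delta^2r$ nats about $c$. Fano's inequality gives

$$4\Delta^2r\ge\tfrac12\ln C-\ln2\ge\tfrac14\ln C.$$

The components are at least $\Delta/2$ apart in total variation, so an estimate with error below $\Delta/4$ identifies $c$. Finally, take $\ell(w,(i,y))=-yw_i/2$ on $[-1,1]^n$. The excess loss of $w$ on $P_c$ is $\Delta\|w-v_c\|_1/n$. Since $\|v_c-v_{c'}\|_1\ge n/2$, excess loss below $\Delta/4$ also identifies $c$. □

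### 5.3. General Mixture Analysis

Theorem 1 follows from two lemmas.

**Lemma 1.** *(Split finds a detector) Suppose that $\omega_c\ge q$ and $|P_cb-\nu b|>\epsilon$ for some $c$ and some admissible $b$. Let $F\subseteq[C]$ be a fixed set with $\omega(F)\le\zeta/4$. With probability at least $1-\delta'$, Algorithm 2 returns a detector $t$ such that $H(P_{c'}^t,\nu^t)>20s$ for some $c'\notin F$.*

**Lemma 2.** *(Prototype concentration) Fix at most $KJN$ detectors. Call a block of $r_0$ independent examples from $P$ typical if its prototype is within $s$ of that of $P$. A block is typical with probability at least $1-\beta$.*

**Proof of Theorem 1.** The algorithm never holds more than $KJN$ detectors. Each of the following events fails with probability at most $\delta/4$.

- (a) In every round, every heavy component supplies an anchor.
- (b) All $K$ anchors are typical.
- (c) No filter with acceptance probability at least $q$ is abandoned.
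- (d) The conclusion of Lemma 1 holds in every completed call where its hypothesis holds, with $F$ as defined below.

For (a), the failure probability is at most $C^3e^{-pk}$. For the others, we condition on the past and take a union bound over the $K$ anchors. Assume that all four events hold.

Call two components *far* if their distance exceeds $9s$. Distances only increase, and there are fewer than $C^2$ pairs. Hence some round creates no new far pair.

Consider this round, a heavy $c$, and an anchor from $c$. Let $F$ be the set of components that are far from $c$ at the start of the round. By the triangle inequality, the filter accepts every typical block from a component within $5s$ of $c$. It rejects every typical block from $F$. Its acceptance probability is therefore at least $p(1-\beta)\ge q$, and

$$\omega(F)\le\beta/q\le\zeta/4,\qquad\omega_{c'}\ge q\quad\text{for every heavy }c'\text{ within }5s\text{ of }c .$$

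Let $t$ be any detector returned for this anchor. No new far pair is created, so $H(P_{c'}^t,P_c^t)\le9s$ for all $c'\notin F$. Then

$$H^2(P_c^t,\nu^t)\le\sum_{c'}\omega_{c'}H^2(P_c^t,P_{c'}^t)\le81s^2+\zeta/2\le100s^2,$$

where we use convexity of $H^2$, the bound $H^2\le2$, and $\zeta\le s^2$. It follows that $H(P_{c'}^t,\nu^t)\le19s$ for all $c'\notin F$.

So the conclusion of Lemma 1 is false for this call, and by (d) its hypothesis is false. This gives Inq. 1 for every heavy $c'$ within $5s$ of $c$ in this round. A component that is within $5s$ at the end was also within $5s$ in this round. □

To prove Lemma 1, we state three more lemmas. Their proofs are at the end of this subsection. The first two assume Inq. 3.

**Lemma 3.** *(Compression) Fix a level $j\ge1$ and suppose $\omega_c\ge q$. For every $g=\langle a,\psi\rangle$ with $\|a\|\le A$, there is $g'=\langle a',u_j\rangle$ with $\|a'\|\le R$ and $\Phi_c(g')\ge\Phi_c(g)-\xi$.*

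The bound $R$ does not depend on $A$. This is why the required precision does not grow from level to level.

**Lemma 4.** *(Reweighting) Suppose that $\omega_c\ge q$ and $b$ is admissible. There are $j<J$ and $g=\langle a,u_j\rangle$ with $\|a\|\le R$ such that*

$$Eg^2\ge\frac14,\qquad\big|E[g(X)^2(b(z)-P_cb)]\big|\le\frac\epsilon2\,Eg^2 .$$

**Lemma 5.** *(Rounding) If a detector $t$ has $\sigma_t(P,Q)>\theta$, then $H(P^t,Q^t)>20s$.*

**Proof of Lemma 1.** Condition on the lifting phase and assume Inq. 3. After changing the sign of $b=\langle w,\phi\rangle$ if needed, we have $P_cb-\nu b>\epsilon$. Take $j$ and $g=\langle a,u_j\rangle$ from Lemma 4.

For $G>0$ and $t=\operatorname{clip}(D/G)$, we have

$$2D-D^2/G\ \le\ \Psi(D,G)\ \le\ G(2t-t^2).\tag{5}$$

The left side is the minimum over all real $y$. For the right side, substitute $y=t$. This gives equality when $D\ge-G$, and it gives $4D+G\le-3G$ when $D<-G$. The upper bound also holds when $G=0$, by taking $y=1$.

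*The optimum is large.* Let $\eta=\epsilon/4$, $M=aa^\top/R^2$ and $T=\eta\,a\otimes a\otimes w/R^2$. This point is feasible, with $G=g^2/R^2$ and $D=\eta Gb$. Its value satisfies

$$\begin{aligned}
\mathcal L&\ge2\eta\,E[G(b(z)-b(\bar z))]-\eta^2E[G(b(z)^2+b(\bar z)^2)]-\theta\,EG\\
&\ge(\eta\epsilon-2\eta^2-\theta)\,EG\ =\ \theta\,EG\ \ge\ \frac\theta{4R^2}=2\zeta,
\end{aligned}$$

where we use Inq. 5, Lemma 4 and admissibility. We also use that $z$ is independent of $X$ given the component, and that $\bar z$ is independent of both. With probability at least $1-\delta'/3$, the point computed at level $j$ therefore has $\mathcal L\ge\zeta$.

*A large value gives a detector.* Consider the computed point, and let $c'$ be the hidden component of $X$. Conditioning on $(c',X)$ and applying the upper bound in Inq. 5 gives

$$\zeta\le E\big[G(X)\big(\sigma_{t_X}(P_{c'},\nu)-\theta\big)\big]\le2\Pr\big[\sigma_{t_X}(P_{c'},\nu)>\theta\big],$$

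where we use $0\le G\le1$ and $\sigma_t\le2$. Since $\omega(F)\le\zeta/4$, a fresh block has both $c'\notin F$ and $\sigma_{t_X}(P_{c'},\nu)>\theta$ with probability at least $\zeta/4$.

One of the $N$ blocks has these properties except with probability $\delta'/3$. Lemma 5 then gives the conclusion. The three failure probabilities sum to at most $\delta'$. □

It remains to prove Lemmas 2 to 5.

**Proof of Lemma 2.** Let $\hat\pi$ be the empirical law of $r_0$ independent draws from a law $\pi$ on $L$ symbols. Agrawal (2020) proves that

$$\mathbb E\exp\big(x\,\mathrm{KL}(\hat\pi\|\pi)\big)\le(1-x/r_0)^{-(L-1)}\qquad\text{for }0\le x<r_0.$$

Take $x=r_0/2$ and use $H^2\le\mathrm{KL}$. Markov's inequality gives $\Pr[H(\hat\pi,\pi)>s]\le2^Le^{-r_0s^2/2}$. A union bound over the detectors finishes the proof. □

**Proof of Lemma 3.** By Inq. 3,

$$\Sigma\preceq W^{-2}\preceq\Sigma+2\lambda I .$$

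Let $\chi=W\psi$ and $m_c=P_c\chi$. Then $E\chi\chi^\top\preceq I$. Since $\omega_cm_cm_c^\top\preceq E\chi\chi^\top$, we have $\|m_c\|^2\le1/q$. Completing the square gives

$$\Phi_c(g)\le2\langle W^{-1}a,m_c\rangle-\|W^{-1}a\|^2+2\lambda A^2\le\|m_c\|^2+\xi/3 .\tag{6}$$

The two blocks in a batch are independent given the component. Hence

$$W\Gamma W=\sum_{c'}\omega_{c'}m_{c'}m_{c'}^\top,$$

which has rank at most $C$. Since $\|W\|_{op}^2\le1/\lambda$, the matrix $W\hat\Gamma W$ is within $q\xi/6$ of it in operator norm. By Weyl's inequality, the $(C+1)$-st largest eigenvalue of $W\hat\Gamma W$ is at most $q\xi/6$. Every unit vector $x$ orthogonal to the columns of $U$ thus satisfies

$$\omega_c\langle x,m_c\rangle^2\le x^\top W\Gamma Wx\le q\xi/3 .$$

It follows that $\|U^\top m_c\|^2\ge\|m_c\|^2-\xi/3$.

Let $h=\langle U^\top m_c,v\rangle$, where $v=U^\top\chi$. Then $P_ch=\|U^\top m_c\|^2$ and $Eh^2\le\|U^\top m_c\|^2$. Therefore

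$$\Phi_c(h)\ge\|m_c\|^2-\xi/3 .\tag{7}$$

Finally, take $a'=\rho\,U^\top m_c$. Then $\|a'\|\le R$ and $g'=h\,\mathbf 1[\|v\|\le\rho]$. Truncation does not increase the second moment, and

$$|P_ch-P_cg'|\le\sqrt{P_ch^2\cdot P_c(\|v\|>\rho)}\le\sqrt{\frac1{q^2}\cdot\frac C{q\rho^2}}=\frac\xi6,$$

where we use $P_cf\le Ef/q$ for $f\ge0$, together with $Eh^2\le1/q$ and $E\|v\|^2\le C$. So $\Phi_c(g')\ge\Phi_c(h)-\xi/3$. Combining this with Inq. 6 and 7 proves the lemma. □

**Proof of Lemma 4.** Suppose that no such $j$ and $g$ exist. We construct $g_j=\langle a_j,u_j\rangle$ for $j=0,\dots,J$ such that

$$\|a_j\|\le R,\qquad\Phi_c(g_j)\ge(1+\xi)^j .$$

Start with $g_0=1$. Given $g_j$ with $j<J$, write $\Phi=\Phi_c(g_j)\ge1$ and $\tilde b=b-P_cb$. We first find a function $g^+$ of $j+1$ examples with

$$\Phi_c(g^+)\ge(1+2\xi)\Phi .\tag{8}$$

*Case 1: $Eg_j^2<\Phi/4$.* Take $g^+=2g_j$. Then $\Phi_c(g^+)=2\Phi-2Eg_j^2\ge3\Phi/2$.

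*Case 2: $Eg_j^2\ge\Phi/4$.* Now $Eg_j^2\ge1/4$, so our supposition gives $|E[g_j^2\tilde b]|>(\epsilon/2)Eg_j^2$. Take

$$g^+(X,z)=g_j(X)\big(1+\gamma\,\tilde b(z)\big),$$

where $\gamma=\pm\epsilon/8$ has sign opposite to $E[g_j^2\tilde b]$. Under component $c$ the two factors are independent and $P_c\tilde b=0$, so $P_cg^+=P_cg_j$. Admissibility gives $P_{c'}\tilde b^2\le4$ for every $c'$, so

$$E(g^+)^2\le(1-|\gamma|\epsilon+4\gamma^2)\,Eg_j^2=(1-\epsilon^2/16)\,Eg_j^2 .$$

The potential increases by at least $\epsilon^2\Phi/64=2\xi\Phi$. This proves Inq. 8.

In both cases, $g^+$ is a linear function of the vector $\psi$ at level $j+1$. Its coefficients have norm at most $\sqrt2R(2+B)\le A$. Lemma 3 supplies $g_{j+1}$ with

$$\Phi_c(g_{j+1})\ge(1+2\xi)\Phi-\xi\ge(1+\xi)\Phi .$$

At the last level, $\Phi_c(g_J)\ge e^{J\xi/2}\ge2/q$. This contradicts Inq. 4. □

**Proof of Lemma 5.** Let $Y$ be the rounding of $x\in[-1,1]$. If $|x|$ lies between grid points $a$ and $2a$, then $\mathbb EY^2\le2a|x|\le2x^2$. Otherwise $|Y|\le\epsilon/8$. Hence $\mathbb EY^2\le2x^2+\epsilon^2/64$ in all cases.

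Write $\pi=P^t$ and $\pi'=Q^t$. Then

$$\begin{aligned}
\sigma_t(P,Q)-\frac{\epsilon^2}{64}&\le\sum_{y\in\mathcal Y}\Big[2y(\pi_y-\pi'_y)-\frac{y^2}2(\pi_y+\pi'_y)\Big]\\
&\le2\sum_{y}\frac{(\pi_y-\pi'_y)^2}{\pi_y+\pi'_y}\ \le\ 4H^2(\pi,\pi'),
\end{aligned}$$

where we bound each quadratic by its maximum, omit terms of zero mass, and use $(\sqrt{\pi_y}+\sqrt{\pi'_y})^2\le2(\pi_y+\pi'_y)$. Thus $H^2>3\epsilon^2/256>(20s)^2$. □

### 5.4. Anonymous Label Analysis

**Theorem 2.** *Fix a feature map and let $\Delta\in(0,1]$. Suppose that all $C$ classes are heavy, and that every pair $c\ne c'$ has an admissible test with $P_cb-P_{c'}b\ge\Delta$. From batches of size*

$$r=O\Big(\frac1{\Delta^2}\log\frac C{p\Delta\delta}\Big),$$

*a polynomial time algorithm computes detectors and reference prototypes. With probability at least $1-\delta$, there is exactly one reference per class, and a fresh batch from any class is nearest to its own reference with probability at least $1-\delta$.*

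Suppose that $m$ further devices hold $S$ labels each. Running with $\delta/(2mS)$ in place of $\delta$ recovers all their private permutations, up to one global renaming, with probability at least $1-\delta$. Any federated method can then train on these devices as if their labels had never been permuted.

**Proof.** Apply Theorem 1 with $\epsilon=\Delta/3$ and confidence parameter $\delta/2$. If two distinct classes were within $5s$, Inq. 1 would give $|P_cb-P_{c'}b|\le2\Delta/3$ for all admissible $b$. Hence all distances between distinct classes exceed $5s$.

Draw $k$ further blocks. Except with probability $\delta/2$, they are all typical and cover every class. Typical blocks from the same class are within $2s$ of each other. Typical blocks from different classes are more than $3s$ apart.

Take as references a maximal subset of the blocks whose pairwise distances exceed $3s$. It contains exactly one block per class, and every typical fresh block is nearest to its own reference. Lemma 2 finishes the proof. □

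### 5.5. Convex Analysis

Let $\mathcal W\subset\mathbb R^d$ be compact and convex. Let $\ell(w,z)$ be convex in $w$, with subgradient $\nabla\ell$. Assume that projections, losses and subgradients are computable in polynomial time, and that $\|w\|,\|\nabla\ell\|\le\Lambda$ for some $\Lambda\ge1$. The bound $\Lambda$ does not affect the batch size.

**Theorem 3.** *Suppose that*

$$P_c\langle\nabla\ell(w,\cdot),w-w'\rangle^2\le1\qquad\text{for all }c\text{ and all }w,w'\in\mathcal W .\tag{9}$$

*From batches of size $r=O(\epsilon^{-2}\log(C/(p\epsilon\delta)))$, an algorithm computes a list of models in time $\mathrm{poly}(C,d,\Lambda,1/p,1/\epsilon,\log(1/\delta))$. A new device with $r$ examples from any heavy $P_c$ selects a model $\hat w$ from the list such that, with probability at least $1-\delta$,*

$$P_c\ell(\hat w,\cdot)\le\min_{w\in\mathcal W}P_c\ell(w,\cdot)+\epsilon .$$

Inq. 9 holds for all distributions if the loss is $1$-Lipschitz and $\mathcal W$ has diameter $1$ in some norm. After a constant rescaling, it also holds for least squares on the unit ball whenever $y$ and all unit projections of $x$ have bounded fourth moments. In that example, $\|x\|$ and $|y|$ only need a polynomial bound, and no linear model has to be correct.

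**Proof.** Let $w_c^*$ minimize the loss on $P_c$. The trainer runs $m$ steps of projected stochastic subgradient descent on $\nu$, with iterates $w_1,\dots,w_m$. It returns their average $\bar w$ and the feature map

$$\phi(z)=\frac1{2\Lambda^2m}\sum_{i=1}^m\big(\langle\nabla\ell(w_i,z),w_i\rangle,\ \nabla\ell(w_i,z)\big),$$

which has norm at most $1$. Consider the test

$$b_c(z)=\frac1m\sum_{i=1}^m\langle\nabla\ell(w_i,z),w_i-w_c^*\rangle .$$

It is linear in $\phi$, with coefficients of norm at most $B=4\Lambda^3$. By Inq. 9 and Jensen's inequality, it is admissible.

The regret bound for projected gradient descent and Azuma's inequality give

$$\nu b_c=O\Big(\Lambda^2\sqrt{\log(CK/\delta)/m}\Big)$$

for all $c$ and all records, with probability at least $1-\delta$. We choose $m$ so that this is at most $\epsilon$. For the record that Theorem 1 provides for a heavy $c$,

$$P_c\ell(\bar w,\cdot)-P_c\ell(w_c^*,\cdot)\le P_cb_c\le\nu b_c+\epsilon\le2\epsilon,$$

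where we use convexity and Inq. 1.

It remains to select a model. By convexity, $\ell(w,z)-\ell(w',z)$ lies between $\langle\nabla\ell(w',z),w-w'\rangle$ and $\langle\nabla\ell(w,z),w-w'\rangle$. Its second moment is therefore at most $2$.

Using median of means on $O(\epsilon^{-2}\log(K/\delta))$ examples, the device estimates the loss of every listed model relative to the first one. With probability at least $1-\delta$, all errors are at most $\epsilon/2$. The model with the smallest estimate then has excess loss at most $3\epsilon$. Rescaling $\epsilon$ and $\delta$ gives the theorem. □

### 5.6. Discrete and Gaussian Analysis

**Theorem 4.** *Let $P_1,\dots,P_C$ be arbitrary distributions on $[n]$. From batches of size $r=O(\epsilon^{-2}\log(C/(p\epsilon\delta)))$, an algorithm computes a list of distributions in time $\mathrm{poly}(C,n,1/p,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, every heavy component is within total variation $\epsilon$ of a listed distribution. In that case, a new device with $r$ examples from a heavy component selects one within $4\epsilon$ of its own, with probability at least $1-\delta$.*

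**Proof.** Let $\phi(z)$ be the $z$-th standard basis vector and let $B=\sqrt n$. Every function from $[n]$ to $[-1,1]$ is then admissible. So Inq. 1 says that $P_c$ and $\nu$ are within total variation $\epsilon/2$.

Let the trainer also return an empirical estimate of $\nu$. Polynomially many examples make all these estimates accurate to $\epsilon/2$, except with probability $\delta$. This proves the first claim after rescaling $\delta$.

For the second claim, the device uses the minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6). Given $K$ candidates and $O(\epsilon^{-2}\log(K/\delta))$ examples, it returns, with probability at least $1-\delta$, a candidate whose error is at most three times the smallest error plus $\epsilon$. □

**Theorem 5.** *There is an absolute constant $K_0$ with the following property. Consider a mixture of $C\ge2$ Gaussians $\mathcal N(\mu_c,I_d)$ with weights at least $p$ and $\|\mu_c\|\le\Lambda$, where $\Lambda\ge1$. Suppose that for all $c\ne c'$,*

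$$\|\mu_c-\mu_{c'}\|\ge\Delta_0:=K_0\sqrt{\log\frac{C\Lambda}{p\delta}} .$$

*From single samples, an algorithm computes a randomized classifier in time $\mathrm{poly}(C,d,\Lambda,1/p,\log(1/\delta))$. With probability at least $1-\delta$, the classifier has error at most $\delta$ on every component, up to a renaming of the components.*

**Proof.** We turn one sample into a batch. Let $r=\lceil\Lambda^2\rceil$. Given $x\sim\mathcal N(\mu_c,I)$, draw independent standard Gaussian vectors $g_1,\dots,g_r$ with average $\bar g$, and set

$$z_i=x/\sqrt r+g_i-\bar g .$$

A covariance computation shows that the $z_i$ are independent with law $P_c=\mathcal N(\mu_c/\sqrt r,I)$.

Let $\Delta=\Delta_0/(2\sqrt r)$, which is at most $1$ because $\Delta_0\le2\Lambda$. Set

$$B=5\sqrt{d+1}/\Delta,\qquad\phi(z)=B^{-1}z\,\mathbf 1[\|z\|\le B].$$

For a pair $c\ne c'$, let $v$ be the unit vector along $\mu_c-\mu_{c'}$. The function $\langle v,z\rangle/\sqrt2$ has second moment at most $1$ under every component. Its means under $P_c$ and $P_{c'}$ differ by at least $\sqrt2\Delta$.

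Truncating this function to $\|z\|\le B$ makes it an admissible test. By the Cauchy–Schwarz and Markov inequalities, truncation changes each mean by at most $\sqrt{d+1}/B=\Delta/5$. The gap remains at least $\Delta$.

Theorem 2 now applies if the batch size is at least

$$O\Big(\frac1{\Delta^2}\log\frac C{p\Delta\delta}\Big)=O\Big(\frac r{\Delta_0^2}\log\frac{C\Lambda}{p\delta}\Big).$$

This is at most $r$ when $K_0$ is large enough. A fresh sample is classified by converting it into a batch in the same way. □
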